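# An Asymptotically Optimal Size–Distance Tradeoff for Metric Medians Chosen among the Input Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $s$ medians serve a finite metric space with total distance at most $D$, and that any input point may be a median. For every fixed rational $\epsilon>0$, we give a deterministic polynomial-time algorithm that finds at most $\lceil(1+\epsilon)s\rceil$ medians with total distance at most $(1+\kappa e^{-(1+\epsilon)})D$, where $\kappa=\kappa(\epsilon)<2$. Earlier methods approach $\kappa=2$, which is optimal when medians must come from a prescribed list. We obtain $\kappa\le1.9$ for $\epsilon\ge1$ and $\kappa\le e^{1/\epsilon}$ for $\epsilon\ge5$. No $\kappa<1$ is possible unless P = NP, so the excess over $D$ is asymptotically optimal as $\epsilon\to\infty$. For $\epsilon<1$ the improvement is small and uses OpenAI's recent $k$-median algorithm as a subroutine.

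**Keywords:** median, clustering, bicriteria approximation, linear programming, rounding, metric space.

## 1 Introduction

Let $V=\{1,\ldots,n\}$ be a set of vertices with nonnegative rational distances $c_{ij}$ that are symmetric, vanish for $i=j$, and obey the triangle inequality. For a nonempty set $U\subseteq V$ of *medians*, write
$$d_i(U)=\min_{j\in U}c_{ij},\qquad \operatorname{cost}(U)=\sum_{i\in V}d_i(U).$$
The *median problem* asks for a smallest set whose cost is at most a given rational bound $D>0$. We denote the size of such a set by $s$.

Lin and Vitter [13] showed how to find fewer than $(1+\epsilon)s$ medians of cost at most $2(1+1/\epsilon)D$. We ask how low the cost can be made with that many medians. Throughout, $\beta=1+\epsilon$. Our answer consists of two theorems, proved in Sections 2 and 3.

**Theorem 1** *Fix a rational $\epsilon>0$. There is a deterministic polynomial-time algorithm for the median problem in metric spaces whose output $U$ satisfies*
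$$\operatorname{cost}(U)\le(1+\kappa e^{-\beta})D\tag{1}$$
*and*
$$|U|\le\lceil\beta s\rceil,\tag{2}$$
*where $\kappa$ depends only on $\epsilon$ and*

- *(a) $\kappa<2$ for every $\epsilon>0$;*
- *(b) $\kappa\le1.9$ for $\epsilon\ge1$;*
- *(c) $\kappa\le e^{1/\epsilon}$ for $\epsilon\ge5$.*

**Theorem 2** *Fix $\epsilon\ge0$ and $\kappa<1$. Unless P = NP, no deterministic polynomial-time algorithm guarantees both (1) and (2) in all metric spaces.*

The lower bound is the standard argument of Guha and Khuller [9], included to show that Theorem 1 is asymptotically tight. The ceiling in (2) is harmless. For fixed $\epsilon'>\epsilon$, first trying all sets of size at most $\lceil1/(\epsilon'-\epsilon)\rceil$ ensures $|U|<(1+\epsilon')s$.

Most work since [13] concerns the case $\epsilon=0$, known as $k$-median. The first constant factor is due to Charikar, Guha, Tardos and Shmoys [5]. Recent papers reached factors arbitrarily close to $2$ [4,7] and then below $2$ [2], and OpenAI [15] obtained $1+2/e+\eta$ for every $\eta>0$. Adding medians to that solution by sampling from the linear program gives the factor $1+2e^{-\beta}+\eta$ with $\lceil\beta s\rceil$ medians (see Lemma 6). This is the best previous polynomial-time tradeoff that we know of. The same curve appears in facility location [3,10].

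All of those algorithms work in the *supplier* model, where medians come from a prescribed list, and there set cover reductions rule out anything below $1+2e^{-\beta}$ [9,11]. To go lower, an algorithm must use the freedom to place a median at any vertex. Anand and Lee [1] did so for $\epsilon=0$. They obtained a factor of about $1.546$, but in time $f(s)n^{O(1)}$ with $f$ superpolynomial. The following table compares the polynomial-time cost factors.

| $\epsilon$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Lin and Vitter [13] | 4 | 3 | 2.6667 | 2.5 | 2.4 |
| Previous best, $1+2e^{-\beta}$ | 1.2707 | 1.0996 | 1.0366 | 1.0135 | 1.0050 |
| **This paper** | **1.2554** | **1.0839** | **1.0265** | **1.0086** | **1.0031** |
| Lower bound, $1+e^{-\beta}$ | 1.1353 | 1.0498 | 1.0183 | 1.0067 | 1.0025 |

The result can also be read as a bound on the number of medians. To reach cost $(1+\alpha)D$ for small $\alpha$, earlier methods need $\beta$ to be about $\ln(1/\alpha)+\ln2$, and Theorem 2 requires $\beta\ge\ln(1/\alpha)$. Theorem 1 shows that $\beta=\ln(1/\alpha)+O(1/\ln(1/\alpha))$ suffices.

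The method extends to powers of distances, including the metric $k$-means objective ($q=2$). We prove the following in Section 4.

**Theorem 3** *Fix an integer $q\ge1$, and define the cost and $s$ using $\sum_i d_i(U)^q$. There are constants $K_q$ and $\epsilon_q$ such that, for every fixed rational $\epsilon\ge\epsilon_q$, a deterministic polynomial-time algorithm finds at most $\lceil\beta s\rceil$ medians of cost at most*
$$\bigl(1+(2^q-1)e^{-\beta+K_q/\beta}\bigr)D.$$
*Unless P = NP, no such algorithm attains a constant factor below $1+(2^q-1)e^{-\beta}$.*

Our algorithm scales a fractional solution by $\beta$, divides it into cells of unit mass, and takes one median from each cell. Scaling and clustering are familiar from [3,6], and Makarychev, Makarychev, Sviridenko and Ward [14] sample one center per group in their bicriteria $k$-means algorithm. Our rule within a cell is that of Anand and Lee [1]: choose either a distinguished *leader* or a random member. The reason it helps is also theirs. A vertex served by many cells is likely to be near a chosen leader, while a vertex served by few cells is more likely to get one of its own fractional medians. They obtain their cells by guessing the leaders of an optimal solution.

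Our contribution is to replace the guessing by a greedy partition that works for all vertices and all radii at once, and to analyze the rounding on that partition. In every ball, all but less than one unit of mass belongs to cells whose radius is at most that of the ball. We reduce the analysis to inequalities in one variable, in the spirit of Li [12]. As in [13], a chosen median may have value zero in the fractional solution.

## 2 Metric Spaces

This section proves Theorem 1. We use the linear program of [13]: minimize $\sum_j y_j$ subject to
$$\sum_{i,j}c_{ij}x_{ij}\le D,\qquad \sum_jx_{ij}=1\quad(i\in V),\qquad 0\le x_{ij}\le y_j\quad(i,j\in V).$$
Let $B_i(r)=\{j:c_{ij}\le r\}$. For a vector $y$ and a set $A\subseteq V$, write $y(A)=\sum_{j\in A}y_j$. The algorithm has a rational parameter $p\in(0,1)$.

**Algorithm P**

1. Compute an optimal fractional solution $\widehat x,\widehat y$. Put $\widehat s=\widehat y(V)$, $N=\lceil\beta\widehat s\rceil$, and $z=(N/\widehat s)\,\widehat y$. Regard $z_j$ as mass placed at vertex $j$, all of it initially unassigned.

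2. For $t=1,\ldots,N$, find a vertex $v_t\in V$ and a radius $R_t$, with $R_t$ as small as possible, such that $B_{v_t}(R_t)$ contains at least one unit of unassigned mass. Assign exactly one unit of this mass to *cell* $t$, and denote it by the vector $z^t$. Call $v_t$ the *leader* of the cell.

3. Choose one vertex for each cell $t$, independently. With probability $1-p$ choose $v_t$. Otherwise draw a vertex from the distribution $z^t$.

4. Output the set $U$ of chosen vertices.

Since $1\le\widehat s\le s$, we always have $|U|\le N\le\lceil\beta s\rceil$. Also $\sum_tz^t=z\ge\beta\widehat y$.

The probability that $d_i(U)>r$ is a product of $N$ explicit factors, so the expected cost can be computed exactly, even after some choices have been fixed. The method of conditional expectations [16] therefore finds, in polynomial time, an outcome of cost at most the expectation. It remains to bound that expectation.

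For each vertex $i$, define
$$\widehat C_i=\sum_jc_{ij}\widehat x_{ij},\qquad u_i(r)=\beta\min\{1,\widehat y(B_i(r))\}.$$
Then $\sum_i\widehat C_i\le D$. Since $1-u_i(r)/\beta\le\sum_{j\notin B_i(r)}\widehat x_{ij}$, we have
$$\int_0^\infty\Bigl(1-\frac{u_i(r)}\beta\Bigr)dr\le\widehat C_i.\tag{3}$$

Fix a vertex $i$ for Lemmas 1–5, and abbreviate $d=d_i(U)$. For $0\le u\le\beta$, let $w(u)\le z$ be the $u$ units of mass nearest to $i$, with ties broken in a fixed order. The share of cell $t$ in this mass is
$$a_t(u)=\sum_{j:\,z_j>0}z^t_j\,\frac{w_j(u)}{z_j}.$$
Each $a_t$ is nondecreasing, and $\sum_ta_t(u)=u$. If $u\le u_i(r)$, then $w(u)$ is supported in $B_i(r)$, and so $a_t(u)\le z^t(B_i(r))$.

**Lemma 1 (Small cells)** *Let $u\le u_i(r)$, and let $T(r,u)$ be the set of cells with $R_t\le r$ and $a_t(u)>0$. Then*
$$\sum_{t\in T(r,u)}a_t(u)>u-1.$$
*Every cell in $T(r,u)$ has its leader in $B_i(2r)$ and all its mass in $B_i(3r)$.*

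*Proof:* If no cell has radius greater than $r$, the sum equals $u$. Otherwise consider the moment when the first such cell is formed. Vertex $i$ is a possible leader in Step 2, so $B_i(r)$ contains less than one unit of unassigned mass at that moment. Hence $\sum_{t:R_t>r}a_t(u)<1$, which gives the inequality.

A cell $t\in T(r,u)$ has mass at some $j\in B_i(r)$. Thus $c_{iv_t}\le c_{ij}+R_t\le2r$, and all of the cell's mass is within a further distance $R_t\le r$ of $v_t$. □

**Lemma 2 (Tail bound)** *If $u_i(r/3)\ge1$, then $\Pr[d>r]=0$. In general, let $u=u_i(r)$, let $u'\le u_i(r/2)$, and put $T=T(r/2,u')$. Then*
$$\Pr[d>r]\le\prod_{t\notin T}\bigl(1-p\,a_t(u)\bigr)\prod_{t\in T}p\bigl(1-a_t(u)\bigr).$$

*Proof:* If $u_i(r/3)\ge1$, then $T(r/3,1)$ is nonempty by Lemma 1. Every possible choice for a cell in this set lies in $B_i(r)$.

For the second claim, cell $t$ draws a member in $B_i(r)$ with probability at least $p\,a_t(u)$. If $t\in T$, its leader also lies in $B_i(r)$, so the cell misses the ball with probability at most $p(1-a_t(u))$. The choices are independent. □

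**Lemma 3** *Let $f_1,f_2,f_3$ be nonnegative functions on $[0,\beta]$ such that*
$$\Pr[d>r]\le f_1(u_i(r))+f_2(u_i(r/2))+f_3(u_i(r/3))\tag{4}$$
*whenever $u_i(r/3)<1$. Put $f=f_1+2f_2+3f_3$. Then $\mathbf E[d]\le\int_0^\infty f(u_i(r))\,dr$. In particular, if $f(u)\le\rho(1-u/\beta)$ on $[0,\beta]$, then $\mathbf E[d]\le\rho\,\widehat C_i$.*

*Proof:* By Lemma 2, inequality (4) holds for all $r\ge0$. Integrate it, and rescale the variable by $2$ in the second term and by $3$ in the third. The last claim follows from (3). □

We apply Lemma 3 in two ways. The first is useful for small and moderate $\epsilon$.

**Lemma 4** *Let $\lambda>1$ and $p\le\lambda e^{1-\lambda}$, and put*
$$\Gamma=e^{-p}\bigl(e^{-p\epsilon}+e^{-\lambda\epsilon}\bigr).$$
*Let $\ell$ be linear on $[0,1]$ and on $[1,\beta]$, with $\ell(0)=1+\Gamma$, $\ell(1)=e^{-p}+\Gamma$, and $\ell(\beta)=0$. Then*
$$\mathbf E[d]\le\int_0^\infty\ell(u_i(r))\,dr\le\max\Bigl\{1+\Gamma,\ \frac\beta\epsilon\bigl(e^{-p}+\Gamma\bigr)\Bigr\}\,\widehat C_i.$$

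*Proof:* For $0\le a\le1$, the inequality $\lambda(1-a)\le e^{\lambda(1-a)-1}$ gives $p(1-a)\le e^{-\lambda a}$. Apply Lemma 2 with $u=u_i(r)$ and $u'=u_i(r/2)$. Since $a_t(u)\ge a_t(u')$, Lemma 1 yields
$$\Pr[d>r]\le\exp\Bigl(-pu-(\lambda-p)\sum_{t\in T}a_t(u)\Bigr)\le e^{-pu}g(u'),$$
where $g(u)=e^{-(\lambda-p)\max\{0,u-1\}}\le1$. Therefore (4) holds with
$$f_1(u)=e^{-pu}-e^{-p\beta},\qquad f_2(u)=e^{-p\beta}\bigl(g(u)-g(\beta)\bigr),\qquad f_3(u)=e^{-p\beta}g(\beta)\,\mathbf 1[u<1].$$

Note that $\Gamma=e^{-p\beta}(1+g(\beta))$. On $[0,1)$ we have $f(u)=e^{-pu}+\Gamma$, which is convex and hence at most $\ell(u)$. On $[1,\beta]$ the function $f$ is convex, with $f(1)\le e^{-p}+\Gamma$ and $f(\beta)=0$. So $f\le\ell$ there too, and Lemma 3 gives the first inequality.

The second inequality follows from (3), on comparing $\ell(u)$ with $1-u/\beta$ at $u=0,1,\beta$. □

The second application balances the two ways in which a vertex can benefit. The parameter $\sigma$ below measures how concentrated its nearby mass is among the cells.

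**Lemma 5** *Let $0<\delta<\epsilon$ and $b=p^2\ln(1/p)\,(\epsilon-\delta)^2$. Let $0<\gamma\le eb/2$, and put $\Gamma=e^{-p\beta+\gamma-1}/\gamma$. If*
$$e^{-p(\beta-\delta)}+\Gamma\le(1+\Gamma)\,\delta/\beta,\tag{5}$$
*then $\mathbf E[d]\le(1+\Gamma)\,\widehat C_i$.*

*Proof:* Put $u^*=\beta-\delta>1$ and
$$\sigma=\sum_ta_t(u^*)^2,\qquad \xi=p^2\sigma,\qquad h=p^{(u^*-1)^2/\sigma}=e^{-b/\xi},\qquad M=e^{-p\beta-\xi/2}.$$
Define $Q(u)=e^{-pu}$ for $u<u^*$, and $Q(u)=e^{-pu-\xi/2}$ for $u\ge u^*$. Thus $Q(u)\ge Q(\beta)=M$. From $1-a\le e^{-a-a^2/2}$ and the monotonicity of the $a_t$, we get
$$\prod_t\bigl(1-p\,a_t(u)\bigr)\le Q(u).$$
There are two cases for the tail probability.

*Case 1:* $u_i(r/2)<u^*$. Lemma 2 with $u'=0$ gives $\Pr[d>r]\le Q(u_i(r))$.

*Case 2:* $u_i(r/2)\ge u^*$. Let $T=T(r/2,u^*)$. By Lemma 1 and the Cauchy–Schwarz inequality,
$$|T|\,\sigma\ge\Bigl(\sum_{t\in T}a_t(u^*)\Bigr)^2>(u^*-1)^2.$$
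Since $p(1-a)\le p(1-pa)$, Lemma 2 gives $\Pr[d>r]\le p^{|T|}Q(u_i(r))\le h\,Q(u_i(r))$.

In both cases (4) holds with
$$f_1(u)=Q(u)-M,\qquad f_2(u)=M(1-h)\,\mathbf 1[u<u^*],\qquad f_3(u)=Mh\,\mathbf 1[u<1].\tag{6}$$
Consequently
$$f(u)\le\begin{cases}e^{-pu}+M(1+h),&0\le u<u^*,\\ e^{-pu}-e^{-p\beta},&u^*\le u\le\beta.\end{cases}$$

We next eliminate $\xi$. For $a>0$ we have $ae^{-a}\le1/e$. This gives $h\le\xi/(eb)\le\xi/(2\gamma)$. Applying it again with $a=\gamma+\xi/2$ gives
$$M(1+h)\le e^{-p\beta}\,e^{-\xi/2}\Bigl(1+\frac{\xi}{2\gamma}\Bigr)\le e^{-p\beta}\,\frac{e^{\gamma-1}}\gamma=\Gamma.$$

Thus $f$ is bounded by the convex function $e^{-pu}+\Gamma$ on $[0,u^*)$, and by the convex function $e^{-pu}-e^{-p\beta}$ on $[u^*,\beta]$. At the endpoints of its interval, each is at most $(1+\Gamma)(1-u/\beta)$. There is equality at $0$ and at $\beta$, and the comparison at $u^*$ follows from (5). Lemma 3 completes the proof. □

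For $\epsilon<1$ we also need a second solution. It rests on the following result [15, Theorem 1.1]: *for every fixed $\eta>0$, a deterministic polynomial-time algorithm, given a finite rational metric $k$-median instance, returns at most $k$ medians whose cost is at most $1+2/e+\eta$ times the optimum with $k$ medians.* If distinct vertices are at distance zero, we first add a negligible constant to all distances between distinct vertices and absorb the change in $\eta$.

**Lemma 6** *Let $\psi(u)=e^{-\epsilon u/\beta}-e^{-\epsilon}$. For every fixed $\eta>0$, we can find in deterministic polynomial time a set $U'$ with $|U'|\le\lceil\beta s\rceil$ and*
$$\operatorname{cost}(U')\le e^{-\epsilon}(1+2/e+\eta)D+\sum_i\int_0^\infty\psi(u_i(r))\,dr.$$

*Proof:* Run the algorithm of [15] for $k=1,2,\ldots$ until it returns a set $U_0$ of cost at most $(1+2/e+\eta)D$. This happens for some $k\le s$. Add $\lceil\epsilon\widehat s\rceil$ independent samples from the distribution $\widehat y/\widehat s$. The resulting set $U'$ has size at most $s+\lceil\epsilon s\rceil=\lceil\beta s\rceil$.

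The samples all miss $B_i(r)$ with probability at most $e^{-\epsilon\widehat y(B_i(r))}\le e^{-\epsilon}+\psi(u_i(r))$. Integrating over $0\le r<d_i(U_0)$ and using $\psi\ge0$, we obtain
$$\mathbf E[d_i(U')]\le e^{-\epsilon}d_i(U_0)+\int_0^\infty\psi(u_i(r))\,dr.$$
Sum over $i$ and apply the method of conditional expectations. □

Since $\psi(u)\le(1-e^{-\epsilon})(1-u/\beta)$, this lemma alone gives the factor $1+2e^{-\beta}+\eta$ quoted in the introduction.

We can now assemble the proof of Theorem 1, beginning with the largest values of $\epsilon$.

**The range $\epsilon\ge5$.** Apply Lemma 5 with $p=1-\theta$, where $\theta=1/(\beta\epsilon)\le1/30$, and with $\delta=0.1$ and $\gamma=1$. We have
$$p^2\ln(1/p)\ge(1-\theta)^2(\theta+\theta^2/2)\ge\theta(1-1.5\,\theta)\ge0.95\,\theta.$$
The ratio $(\epsilon-0.1)^2/(\beta\epsilon)$ increases with $\epsilon$ and exceeds $0.8$ at $\epsilon=5$. Hence $b\ge0.76>2/e$, so $\gamma=1$ is allowed, and
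$$\Gamma=e^{-p\beta}=e^{-\beta+1/\epsilon}.$$
The left side of (5) is at most $(1+e^{0.1})e^{0.2}e^{-\beta}<2.6\,e^{-\beta}$. This is less than $0.1/\beta$, because $\beta e^{-\beta}<0.015$ for $\beta\ge6$. Summing over $i$ proves (c), and also (a) and (b) in this range.

**The range $1\le\epsilon\le5$.** Apply Lemma 4 with $\lambda=1.2$ and $p=0.982<\lambda e^{1-\lambda}$. Then
$$e^\beta\Gamma=e^{0.018\beta}+e^{0.018-0.2\epsilon}.$$
This is convex in $\epsilon$ and below $1.872$ at both ends of the range, so $\Gamma\le1.872\,e^{-\beta}$. The second term of the maximum in Lemma 4 is therefore at most $1+1.9e^{-\beta}$, provided that
$$e^{-0.982}+e^{-\beta}\Bigl(1.872-1.9\,\frac\epsilon\beta\Bigr)\le\frac\epsilon\beta.$$
On this range the left side decreases and the right side increases. At $\epsilon=1$ the left side is less than $0.4994$ and the right side is $0.5$. This proves (b), and (a) in this range.

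**The range $0<\epsilon<1$.** Regard the quantity $\Gamma$ of Lemma 4 as a function of $\lambda$, with $p=\lambda e^{1-\lambda}$. At $\lambda=1$ it equals $2e^{-\beta}$, and its derivative is $-\epsilon e^{-\beta}<0$. We can therefore fix $\lambda>1$ and a rational $p\le\lambda e^{1-\lambda}$ with $\Gamma<2e^{-\beta}$.

Compute $U$ by the derandomized Algorithm P and $U'$ by Lemma 6, using the same $\widehat y$, and output the cheaper set. Put
$$\begin{aligned}A_1&=1+\Gamma,& B_1&=(\beta/\epsilon)\,(e^{-p}+\Gamma),\\ A_2&=e^{-\epsilon}(1+2/e)+\psi(0)=1+2e^{-\beta},\qquad& B_2&=e^{-\epsilon}(1+2/e)+(\beta/\epsilon)\,\psi(1).\end{aligned}$$
We have $A_1<A_2$. We also have $B_2<A_2$, because $\psi$ is strictly convex and $\psi(\beta)=0$.

For $\tau\in[0,1]$, the function $\tau\ell+(1-\tau)\psi$ is convex on $[0,1]$ and on $[1,\beta]$, and it vanishes at $\beta$. Its ratio to $1-u/\beta$ is therefore largest at $u=0$ or at $u=1$. By Lemmas 4 and 6 and inequality (3),
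$$\tau\operatorname{cost}(U)+(1-\tau)\operatorname{cost}(U')\le\bigl(\max\{\tau A_1+(1-\tau)A_2,\ \tau B_1+(1-\tau)B_2\}+\eta\bigr)D.$$
Take
$$\tau=\frac{A_2-B_2}{A_2-B_2+\max\{0,B_1-A_1\}}>0.$$
The first term then attains the maximum, and it equals $A_2-\tau(A_2-A_1)$. Choosing $\eta=\tau(A_2-A_1)/2$ proves (a) and completes the proof of Theorem 1. □

The gain in the last range is small. With $\lambda=1+\epsilon/2$, it is of order $\epsilon^5$ as $\epsilon\to0$. For $\epsilon\ge1$ the proof does not use [15], and it gives a bound for every vertex: Algorithm P has $\mathbf E[d_i(U)]\le(1+\kappa e^{-\beta})\widehat C_i$ for all $i$.

The entries in the table of Section 1 come from the following parameters. The entry for $\epsilon=5$ is part (c).

| $\epsilon$ | Lemma | Parameters | Upper bound on $\Gamma$ |
|---|---|---|---|
| 1 | 4 | $p=0.982,\ \lambda=1.2$ | 0.25312 |
| 2 | 4 | $p=0.95,\ \lambda=1.35$ | 0.08384 |
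| 3 | 5 | $p=0.925,\ \delta=0.25,\ \gamma=0.68$ | 0.02641 |
| 4 | 5 | $p=0.955,\ \delta=0.1,\ \gamma=0.86$ | 0.00854 |

For $\epsilon=1$ the factor is $2(e^{-p}+\Gamma)$, and in the other rows it is $1+\Gamma$.

## 3 A Lower Bound

We prove Theorem 2 by the method of [9]. Dinur and Steurer [8] showed that, for every fixed $\zeta>0$, it is NP-hard to approximate set cover within $1-\zeta$ times the natural logarithm of the instance size.

Suppose that an algorithm satisfies (2) and has cost factor $\rho<1+e^{-\beta}$. Fix $\beta'>\beta$ with $\rho<1+e^{-\beta'}$. Consider a set cover instance with $m$ sets, universe $X_0$, and optimum $k$. Let $X\subseteq X_0$ be the nonempty set of elements not yet covered.

Create one vertex for each set and $L$ vertices for each element of $X$. An element vertex is at distance $1$ from every set that contains its element. All other pairs of distinct vertices are at distance $2$. These distances form a metric. With $D=L|X|+2m$, an optimal cover shows that $s\le k$.

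The algorithm returns a set $U$ with $|U|\le\beta k+1$. Let $\phi$ be the fraction of $X$ that the sets in $U$ leave uncovered. Counting only element vertices, we get
$$L|X|(1+\phi)-2|U|\le\operatorname{cost}(U)\le\rho\,(L|X|+2m).$$
Since $|U|\le\beta m+1$, taking $L$ to be a large enough constant multiple of $m$ forces $\phi\le e^{-\beta'}$.

Repeating this step on the uncovered elements produces a cover with at most
$$(\beta k+1)\Bigl(1+\frac{\ln|X_0|}{\beta'}\Bigr)$$
sets. Because $\beta<\beta'$ and $k\le|X_0|$, this is at most $(1-\zeta)k\ln|X_0|$ for some fixed $\zeta>0$, once $k$ exceeds a constant. Smaller values of $k$ can be handled by enumeration. Hence P = NP. □

## 4 Powers of Distances

We now prove Theorem 3. Use the coefficients $c_{ij}^q$ in the linear program and in $\widehat C_i$, but keep the metric $c$ in Step 2 of Algorithm P. Lemmas 1 and 2 are unchanged. Inequality (3) and Lemma 3 hold for $\mathbf E[d^q]$, with $dr$ replaced by $qr^{q-1}dr$ and with
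$$f=f_1+2^qf_2+3^qf_3.$$

Set
$$K_q=\Bigl\lceil\frac{3^q-2^q}{2^q-1}\Bigr\rceil,\qquad p=1-\frac{K_q}{\beta^2},\qquad\delta=1,$$
and use the functions (6) from the proof of Lemma 5. As $\epsilon\to\infty$, the quantity $b$ tends to $K_q$. For large $\epsilon$ we thus have $b\ge2K_q/e$, and so $h\le\xi/(2K_q)$. For $u<u^*$ this gives
$$\begin{aligned}f(u)-e^{-pu}&\le M\bigl(2^q-1+(3^q-2^q)h\bigr)\\&\le(2^q-1)\,e^{-p\beta}\,e^{-\xi/2}(1+\xi/2)\\&\le(2^q-1)\,e^{-\beta+K_q/\beta}.\end{aligned}$$
Call the last expression $\Gamma$. For $u\ge u^*$ we still have $f(u)\le e^{-pu}-e^{-p\beta}$.

Condition (5) holds for large $\epsilon$, since its left side is $O(e^{-\beta})$ and its right side is at least $1/\beta$. The convexity argument of Lemma 5 gives $\mathbf E[d^q]\le(1+\Gamma)\widehat C_i$. Summing over $i$ and derandomizing proves the upper bound.

For the lower bound, use the construction of Section 3 with $D=L|X|+2^qm$. The cost of $U$ is at least $L|X|\bigl(1+(2^q-1)\phi\bigr)-2^q|U|$. A factor below $1+(2^q-1)e^{-\beta}$ again forces $\phi\le e^{-\beta'}$ for some fixed $\beta'>\beta$, and the rest of the argument is the same. □

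## 5 Conclusions

When every vertex may be a median and P ≠ NP, the best polynomial-time cost factor with $\lceil\beta s\rceil$ medians is $1+(1+O(1/\beta))e^{-\beta}$ as $\beta\to\infty$. The excess over $1$ is asymptotically half of what is possible in the supplier model.

We have not determined the exact threshold for any fixed $\epsilon$, and our gain vanishes as $\epsilon\to0$. It would be interesting to know whether the factor $1.546$ of [1] can be reached in polynomial time with $(1+\epsilon)s$ medians for every $\epsilon>0$.
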